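# The Price of Sequential Updates in Q-learning with Continuous States and Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Carden's kernel variant of Q-learning computes one target for each observed transition and never revises it. This paper determines how efficient such an algorithm can be made. We consider every rule that values the next state by a convex, monotone, nonexpansive function of the earlier targets, selected without seeing the rewards or the current action. This allows arbitrary nonnegative kernels, bandwidths, learning rates, forgetting schemes, count-based bonuses or penalties, and log-sum-exp backups. The data form one trajectory with uniformly random actions, and the state-action space is the unit cube of dimension $d$. For Lipschitz problems with sub-Gaussian reward noise and a coverage condition, discount factor $\gamma$ close to one, and tolerance $\epsilon\le1-\gamma$, the best such rule needs $\Theta\big((1-\gamma)^{-(d+3)}\epsilon^{-(d+2)}\log(1/\epsilon)\big)$ transitions to estimate the optimal Q-values. A batch kernel method saves a factor of $1/(1-\gamma)$. For bounded rewards, as in Carden's theorem, the lower bound holds without the logarithm. The proof turns Watkins' Action Replay Process into a tool for lower bounds.

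## 1. Introduction

In a discounted Markov Decision Process (MDP), the value of an action depends on rewards spread over about $H=1/(1-\gamma)$ future steps, where $\gamma$ is the discount factor. Q-learning (Watkins, 1989) estimates these values from single transitions. Each transition yields a *target*, which is the observed reward plus the discounted current estimate of the value of the next state. Later estimates are averages of targets. The algorithm is sequential: a target is computed when its transition arrives and is not recomputed when the estimates improve.

Carden (2014) extended this scheme to continuous states and actions by averaging targets with Nadaraya-Watson weights. His theorem says that, for a small enough bandwidth, the estimate is eventually within any given tolerance $\epsilon$ of the optimal Q-values. It gives no rate. He suggests shrinking the bandwidth and discarding old observations. He also explains that he chose the sequential form in order to follow Watkins' proof, and that a batch version did better in informal experiments. This raises the question of whether any tuning can make the sequential algorithm as efficient as a batch one.

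Later upper bounds show a gap between the two. For $d$-dimensional states and finitely many actions, Zhao and Lai (2023) improved the nearest neighbor analysis of Shah and Xie (2018). Up to logarithms, their batch method uses $H^{d+2}\epsilon^{-(d+2)}$ transitions, and their sequential method, which discards old targets, uses $H^{d+3}\epsilon^{-(d+2)}$. The lower bounds in these two papers concern the exponent of $\epsilon$. For continuous actions, Wang (2026) proves convergence of another sequential kernel method, and Haußmann et al. (2026) find minimax exponents in the sample size for fitted Q-iteration. A minimax lower bound applies to batch methods too, so it cannot separate them from sequential ones.

The closest lower bound known to us is for finite MDPs. Li et al. (2024) show that Q-learning with a constant or rescaled linear learning rate loses a factor of $H$ against the minimax rate, up to logarithms. The cause is the overestimation described by Thrun and Schwartz (1993). Peng (2026) extends this statistical lower bound to a constant rate chosen from a pilot run. These arguments follow one specific recursion. They do not exclude better weights or a correction that subtracts the bias.

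The purpose of this paper is to exclude all such remedies at once when states and actions are continuous and exploration is uniform. We allow the estimate of the next state's value to be any convex, monotone, nonexpansive function of the earlier targets. The function may change at every iteration and may depend on the observed states and the earlier actions. It need not be local or have bounded memory. For $\gamma$ near one and $\epsilon\le1/H$, every such rule needs order $H^{d+3}\epsilon^{-(d+2)}\log(1/\epsilon)$ transitions on Lipschitz problems with Gaussian reward noise, where $d$ is now the dimension of the state-action space. Under a coverage condition, a version of Carden's algorithm with forgetting attains this order, and a batch version saves a factor of $H$. To our knowledge, this is the first lower bound that separates the two types of algorithm in continuous spaces.

Section 2 describes the MDPs and Section 3 the algorithms. The results are stated in Section 4 and proved in Section 5. Section 6 examines the assumptions, and Section 7 concludes.

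## 2. Description of the Markov Decision Process

Let $S=[0,1]^{d_S}$ and $A=[0,1]^{d_A}$, with $d_S,d_A\ge1$ and $d=d_S+d_A$. Distances are measured in the maximum norm. A state-action pair is written $x=(s,a)$. Its mean reward is $r(x)$, and the next state has law $P(\cdot\mid x)$. The optimal values satisfy
$$Q^*(x)=r(x)+\gamma\int V^*(u)\,P(du\mid x),\qquad V^*(s)=\sup_{a\in A}Q^*(s,a).$$

The learner observes one trajectory, with $s_1$ uniform on $S$. At iteration $j$, an action $a_j$ is drawn uniformly from $A$, independently of the past. The pair $x_j=(s_j,a_j)$ produces a reward $r_j$ and a next state $u_j=s_{j+1}$. For a tolerance $\epsilon\in(0,1/2]$, write
$$H=\frac1{1-\gamma},\qquad \ell=\log\frac1\epsilon,\qquad L=\log\frac H\epsilon.$$

## 3. Description of Algorithms

### 3.1 Kernel Q-learning

Given a kernel $K\ge0$ and a bandwidth $h$, Carden's algorithm computes
$$y_j=r_j+\gamma\sup_{a\in A}\widehat Q_{j-1}(u_j,a),\qquad
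\widehat Q_j(x)=\frac{\sum_{i\le j}K((x-x_i)/h)\,y_i}{\sum_{i\le j}K((x-x_i)/h)},\tag{1}$$
where the estimate is zero if the denominator vanishes.

### 3.2 Sequential Rules

Call a real function $\Psi$ of finitely many real variables an *aggregator* if it satisfies:

RI. $\Psi$ is convex.

RII. $\Psi$ is nondecreasing in each variable.

RIII. $|\Psi(y)-\Psi(y')|\le\|y-y'\|_\infty$.

An aggregator of no variables is a constant.

**Definition.** A *sequential rule* with $n$ iterations computes
$$y_j=r_j+\gamma\Psi_j(y_1,\dots,y_{j-1})\quad(1\le j\le n),\qquad \widehat Q(x)=\Psi_{n+1,x}(y_1,\dots,y_n).\tag{2}$$
The aggregator $\Psi_j$ may depend measurably on $s_1,\dots,s_{j+1}$ and $a_1,\dots,a_{j-1}$. The final aggregators may depend measurably on all states and actions. All of them may also depend on an independent random seed and on known parameters such as $n$, $\gamma$, $\epsilon$ and the noise level.

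Aggregators are closed under averages, addition of constants, finite-valued suprema and log-sum-exp. Hence (1) is a sequential rule, and it remains one after any combination of the following changes:

- Replace the kernel weights by any nonnegative weights with sum at most one, computed from the visited pairs. These are essentially the averagers of Gordon (1995). They include varying bandwidths, nearest neighbors, sliding windows and arbitrary learning rates in $[0,1]$.
- Use a delayed estimate, an average of past estimates, or another bounded initial estimate.
- Add a bounded bonus or penalty computed from the visited pairs.
- Replace the supremum over actions by a log-sum-exp at any positive temperature.

## 4. Statement of Theorems

The lower bound uses a small family of MDPs. In a *test problem with noise level $\sigma$*, every $P(\cdot\mid x)$ is uniform on $S$, and $r_j=r(x_j)+\sigma\xi_j$ with independent standard normal variables $\xi_j$. The function $r:S\times A\to[0,1]$ is infinitely differentiable and 1-Lipschitz.

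**Theorem 1.** *There are constants $\gamma_0<1$ and $\epsilon_0,c_0>0$, depending only on $d_S$ and $d_A$, with the following property. Let $\gamma\ge\gamma_0$, $\epsilon\le\epsilon_0$ and $1/L\le\sigma\le1$, and fix $x_0\in S\times A$. Suppose a sequential rule with $n$ iterations satisfies $|\widehat Q(x_0)-Q^*(x_0)|\le\epsilon$ with probability at least $9/10$ on every test problem with noise level $\sigma$. Then*
$$n\ge c_0\,\sigma^2\,\frac{H^{d+3}}{\epsilon^{d+2}}\cdot\frac{\ell^2}{L}.$$

Carden's assumptions AI–AIV ask for a smooth positive sampling density, bounded rewards, and Lipschitz, twice differentiable mean rewards and transition integrals. A test problem meets all four once its noise is clipped.

**Corollary 1.** *After adjusting the constants, the following holds for $\gamma\ge\gamma_0$ and $\epsilon\le\epsilon_0$. Suppose a sequential rule has error at most $\epsilon$ at $x_0$, with probability at least $19/20$, on every MDP that satisfies Carden's AI–AIV and has uniform transitions, rewards in $[-1,2]$ and a 1-Lipschitz mean reward. Then $n\ge c_0H^{d+3}\epsilon^{-(d+2)}(\ell/L)^2$.*

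For the upper bounds, fix constants $C_t\ge0$, $t_0\in\mathbb N$ and $f_0\in(0,1]$, and assume:

BI. The mean reward is 1-Lipschitz and $|r|\le1$. Given $x_j$ and the past, $r_j-r(x_j)$ is centered and sub-Gaussian with variance proxy 1.

BII. For continuous $g:S\to\mathbb R$, the map $x\mapsto\int g(u)P(du\mid x)$ is $C_t\|g\|_\infty$-Lipschitz.

BIII. From any state, the law of the state after $t_0$ uniformly random actions is at least $f_0$ times Lebesgue measure.

**Theorem 2.** *There is a constant $C$, depending only on $d_S,d_A,C_t,t_0,f_0$, such that for every $\gamma\in(0,1)$ and $\epsilon\le1/2$, each of the following achieves $\|\widehat Q-Q^*\|_\infty\le\epsilon$ with probability at least $19/20$ on every MDP satisfying BI–BIII:*

*a) a sequential kernel rule using at most $CH^{d+3}\epsilon^{-(d+2)}L$ transitions;*

*b) a batch kernel method using at most $CH^{d+2}\epsilon^{-(d+2)}L$ transitions.*

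Test problems with $\sigma=1$ satisfy BI–BIII, and $\ell\le L\le2\ell$ when $\epsilon\le1/H$. So for $\gamma$ near one and $\epsilon\le1/H$, the sample complexity of the best sequential rule under BI–BIII is
$$\Theta\big(H^{d+3}\epsilon^{-(d+2)}\log(1/\epsilon)\big).$$
Theorem 1 is the main contribution. Theorem 2 is a continuous-action counterpart of the bounds of Zhao and Lai (2023), with the logarithm needed for an exact match.

## 5. Lemmas and Proofs of Theorems

Watkins showed that the Q-learning estimates are the optimal values of an artificial MDP built from the data, the Action Replay Process (Watkins & Dayan, 1992). Carden did the same for (1). Both use it to prove convergence. We use the fact that this process can only move backward in time. An accurate rule must make about $H$ moves, so a typical move has only about $n/H$ recent transitions from which to identify a good action.

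The proof of Theorem 1 has five steps.

1. Represent the rule as an Action Replay Process, in which each transition is a card.
2. Hide a small reward in one action cell for each state cell. Accuracy forces an optimal replay policy to draw mostly cards from the rewarded cells.
3. Show that, with too little data, the policy cannot keep finding these cells anew. It must use cards from which it can cheaply return to the same cell.
4. Show that such cards are rare, because $\Psi_j$ does not see $a_j$.
5. Show that a policy relying on these rare cards makes the rule inaccurate on another test problem.

### 5.1 Construction of the ARP (Action Replay Process)

Call the states, actions and random seed the *design*. Its law is the same in all test problems: all states and actions are independent and uniform. Fix a design and write $\Psi_{n+1}=\Psi_{n+1,x_0}$. Convex duality gives
$$\Psi_j(y)=\max_w\{\langle w,y\rangle-\Psi_j^*(w)\},\tag{3}$$
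where $\Psi_j^*$ is the convex conjugate and any subgradient at $y$ attains the maximum. By RII and RIII, $\Psi_j^*(w)$ is finite only if $w\ge0$ and $\sum_iw_i\le1$. Reading a convex monotone map as a control problem in this way is standard (Akian & Gaubert, 2003; Geist et al., 2019).

Given $z\in\mathbb R^n$, write $z_i$ on card $i$ and consider the following game.

**States** The states are $1,\dots,n+1$. Play starts at $n+1$.

**Actions** At state $j$ the player chooses $w\in\mathbb R^{j-1}$ with $\Psi_j^*(w)<\infty$.

**Transitions and Rewards** The player pays $\Psi_j^*(w)$ and draws card $i<j$ with probability $w_i$. With the remaining probability the game stops. On drawing card $i$ the player receives $z_i$. The game then moves to state $i$ with probability $\gamma$ and stops otherwise.

A policy $\pi$ chooses one $w$ at each state. Let $J^\pi(z)$ be its expected total payoff, and let $\mu^\pi(I)$ be the expected number of cards it draws from a set $I$. Let $V_j(z)$ be the optimal value from state $j$, and put $F(z)=V_{n+1}(z)=\max_\pi J^\pi(z)$.

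**Lemma 1.** *If the observed rewards are $z$, the rule outputs $\widehat Q(x_0)=F(z)$. Moreover,*
$$J^\pi(z')-J^\pi(z)=\sum_i\mu^\pi(\{i\})(z_i'-z_i),\qquad\sum_i\mu^\pi(\{i\})\le H.\tag{4}$$
*In particular, $F$ and every $J^\pi$ are nondecreasing and $H$-Lipschitz in the maximum norm.*

*Proof.* The Bellman equation of the game is
$$V_j=\max_w\Big\{\sum_{i<j}w_i(z_i+\gamma V_i)-\Psi_j^*(w)\Big\}.$$
By (2), (3) and induction, $V_j=\Psi_j(y_1,\dots,y_{j-1})$. The payoff is affine in $z$, and the expected number of draws is at most $1+\gamma+\gamma^2+\dots=H$. □

### 5.2 Lemmas

Until Section 5.4, $C$ denotes a constant that depends only on $d_S,d_A$ and may change from line to line. A small constant $\kappa\le1/100$ will be chosen at the end, and $C$ does not depend on it. We set $\gamma_0=1-\kappa$ and take $\epsilon_0$ small in terms of $\kappa,d_S,d_A$.

Measure rewards in units of $\sigma$. This replaces each $\Psi$ by the aggregator $y\mapsto\Psi(\sigma y)/\sigma$. The noise becomes standard normal, and the tolerance becomes $H\theta/200$, where
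$$\theta=\frac{200\,\epsilon}{H\sigma}.$$

**Cells and test problems.** Let $m$ be an even integer between $c_1H/\epsilon$ and $2c_1H/\epsilon$, with $c_1$ chosen below. Divide $S\times A$ into $m^d$ equal cubes, called *cells*. Cells with the same projection on $S$ form a *row*. There are $M_S=m^{d_S}$ rows, each with $M_A=m^{d_A}$ cells. Card $j$ belongs to the cell $c(j)$ containing $x_j$. A *pattern* $\Gamma$ is a choice of one cell in every row. When a set of cells or rows is the argument of $\mu^\pi$, it stands for the cards it contains.

Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $(0,1)$, with maximum 1 and $(\int\psi)^{d_S}\ge0.99$. Products of shifted and rescaled copies of $\psi$ give a bump $\phi_c(s,a)$ on each cell $c$ and a bump $\phi_R(s)$ on each row $R$. For a pattern $\Gamma$ and a set of rows $D$, we use the mean rewards
$$0,\qquad r_\Gamma=\theta\sum_{c\in\Gamma}\phi_c,\qquad r_D=100\,\theta\Big(1-\sum_{R\notin D}\phi_R\Big).\tag{5}$$
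In the original units these are at most $2\cdot10^4\epsilon/H$. They define test problems if $c_1=c_1(d_S,d_A)$ and $\epsilon_0$ are small. We also write $r_\Gamma$ and $r_D$ for their vectors of values at $x_1,\dots,x_n$.

**Parameters.** Put
$$B=\lfloor\kappa H\rfloor,\qquad q=\Big\lfloor\frac{M_A}{2H}\Big\rfloor,\qquad\tau=\frac{\theta}{\kappa\sqrt\ell},\qquad k=\Big\lfloor\frac{\kappa^4\ell^2}{\theta^2L}\Big\rfloor.$$
We will derive a contradiction from
$$n\le Bkm^d/4.\tag{6}$$
The definitions give $k\tau^2\le1$ and $\tau^2\sqrt{kL}\le\theta$. For small $\epsilon_0$ we also have
$$k\ge H/\epsilon,\qquad q-1\ge1/\kappa,\qquad\log q\ge\ell/2,\qquad\log M_A\ge L/2,\qquad\log(Bkm^d)\le CL,$$
where the first inequality uses $\sigma\ge1/L$. By (6), the cards can be split into at most $B$ *blocks*, each consisting of at most $km^d/2$ consecutive cards. State $j\le n$ belongs to the block of card $j$. State $n+1$ belongs to no block.

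**Choosing the largest Gaussian.** Let $\lambda_p$ be the expected maximum of $p\ge2$ independent $N(0,\tau^2)$ variables. It is standard that $\lambda_p\ge\tau\sqrt{\log p}/C$. With $\lambda_*=\lambda_{M_A}$, this gives
$$\lambda_*\ge\lambda_q\ge\frac{\theta}{C\kappa},\qquad\lambda_*\ge\frac{\tau\sqrt L}{C}.\tag{7}$$
By symmetry, the index of the largest variable is uniform. Given that index, the largest variable has mean $\lambda_p$ and each other one has mean $-\lambda_p/(p-1)$.

In particular, attach independent $N(0,\tau^2)$ variables $X_c$ to the cells, and let $\Gamma$ select the largest in each row. Then $\Gamma$ is a uniform pattern, and for any numbers $v_c^\Gamma\ge0$ determined by $\Gamma$,
$$E\sum_cX_cv_c^\Gamma\ \ge\ \lambda_*\,E\Big[\sum_{c\in\Gamma}v_c^\Gamma-\kappa\sum_cv_c^\Gamma\Big].\tag{8}$$

**Gaps and runs.** In Lemmas 2–4, the design and $z$ are fixed and arbitrary. Attach an independent $N(0,\tau^2)$ variable $Z_{\beta,c}$ to each block $\beta$ and cell $c$. Let $Z\in\mathbb R^n$ give each card the variable of its block and cell. Define
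$$b_j=E\,V_j(z+Z),\qquad g_j(w)=b_j+\Psi_j^*(w)-\sum_{i<j}w_i(z_i+\gamma b_i).$$
Taking expectations in the Bellman equation shows that the *gap* $g_j(w)$ is nonnegative. By telescoping, the expected sum of the gaps of the actions played by $\pi$ is
$$G^\pi=E\,F(z+Z)-J^\pi(z).\tag{9}$$

A *run from $j\le n$* is the play from state $j$ until the game stops or a card of an earlier block is drawn. That last card is not counted in the run. Under $\pi$, let $N_j^\pi(c)$ be the expected number of cards of cell $c$ drawn in the run. Let $T_j^\pi=\sum_cN_j^\pi(c)\le H$, and let $G_j^\pi$ be the expected sum of the gaps of the actions played in the run.

The first lemma says that, on average, a player who sees the perturbations of a block cannot gain more from them than is paid in gaps.

**Lemma 2.** *If $j$ belongs to block $\beta$, then*
$$E\sup_\pi\Big\{\sum_cZ_{\beta,c}N_j^\pi(c)-G_j^\pi\Big\}\le0.$$

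*Proof.* Let $e_i$ be the function of $(Z_{\beta,c})_c$ obtained by integrating $V_i(z+Z)-b_i$ over the variables of all other blocks. If card $i$ is in an earlier block, then $e_i=0$ and $Z_i$ integrates to zero. The Bellman equation therefore gives, for every $j\in\beta$ and every action $w$,
$$e_j\ge-g_j(w)+\sum_{i\in\beta,\ i<j}w_i(Z_i+\gamma e_i).$$
Iterating along $\pi$ yields $e_j\ge\sum_cZ_{\beta,c}N_j^\pi(c)-G_j^\pi$. This holds for every $\pi$, and $Ee_j=0$. □

**Definition.** A cell $c$ is *cheap from $j$* if some policy satisfies
$$N_j^\pi(c)>1+G_j^\pi/\lambda_q+\kappa T_j^\pi.$$
Card $j$ is *returning* if its own cell is cheap from $j$.

**Lemma 3.** *Fewer than $q$ cells are cheap from $j$. The set of these cells is determined by the states, the seed, $a_1,\dots,a_{j-1}$ and $z_1,\dots,z_{j-1}$.*

*Proof.* Suppose $q$ cells are cheap, and fix a witnessing policy for each. Among these cells select the one, $c$, with the largest $Z_{\beta,c}$, and use its policy $\pi$. Given the selection, the expression in Lemma 2 has mean at least
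$$\lambda_q\Big(N_j^\pi(c)-\frac{T_j^\pi}{q-1}\Big)-G_j^\pi>0,$$
which contradicts that lemma. The second claim holds because the definition involves only $\Psi_1,\dots,\Psi_j$ and the cells and values of cards below $j$. □

The next lemma is the central estimate. Policies with small gaps cannot follow a random pattern except through returning cards.

**Lemma 4.** *Assign a policy $\pi_\Gamma$ to each pattern. Let $\Gamma$ be uniform, and put $\rho=E\,G^{\pi_\Gamma}/(\lambda_qH)$. Then*
$$E\,\mu^{\pi_\Gamma}(\text{non-returning cards in }\Gamma)\le CH\sqrt{\kappa+\rho}.$$

*Proof.* The left side is at most $H$, so we may assume $\kappa+\rho\le1$.

Consider a run from $j$ under $\pi$ and a cell $c$. Let $i$ be the first non-returning card of $c$ drawn in the run, if there is one. If play continues, the remainder is a run from $i$. Since $c$ is not cheap from $i$, that run draws on average at most $1+G_i^\pi/\lambda_q+\kappa T_i^\pi$ further cards of $c$. Gaps and counts are nonnegative, so after averaging over $i$, those of the remainder are bounded by those of the whole run. Thus the expected number of non-returning cards of $c$ in the run is at most
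$$v_j^\pi(c):=\min\{N_j^\pi(c),\chi_j^\pi\},\qquad\chi_j^\pi:=\big\lceil2+G_j^\pi/\lambda_q+\kappa T_j^\pi\big\rceil.\tag{10}$$

We use two standard facts. The first is the contraction principle (Ledoux & Talagrand, 1991), in the form given by Meir and Zhang (2003, Lemma 5). Let $\eta_c$ be independent uniform signs, and suppose $|f_c(\pi)-f_c(\pi')|\le|\tilde f_c(\pi)-\tilde f_c(\pi')|$ for all $c,\pi,\pi'$. Then, for any function $G$,
$$E\sup_\pi\Big\{\sum_c\eta_cf_c(\pi)-G(\pi)\Big\}\le E\sup_\pi\Big\{\sum_c\eta_c\tilde f_c(\pi)-G(\pi)\Big\}.$$
The second is Gaussian concentration. A function of a standard normal vector with Euclidean Lipschitz constant 1 exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 5.6).

For $j\in\beta$ and positive integers $\chi,T$, consider
$$\sup_{\pi:\,T_j^\pi\le T}\Big\{\sum_cZ_{\beta,c}\min\{N_j^\pi(c),\chi\}-G_j^\pi\Big\},$$
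ignoring cases in which no policy qualifies. Its mean is at most zero, by Lemma 2 and the contraction principle applied conditionally on the $|Z_{\beta,c}|$. Its Euclidean Lipschitz constant in $(Z_{\beta,c})_c$ is at most $\sqrt{\chi T}$.

Take a union bound over $j\le n$ and $\chi,T\le H+1$. Larger $\chi$ need no separate treatment because $N_j^\pi(c)\le H$. Outside an event of probability at most $H^{-4}$, we obtain, for all blocks $\beta$, all $j\in\beta$ and all $\pi$,
$$\sum_cZ_{\beta,c}v_j^\pi(c)\le G_j^\pi+C\tau\sqrt L\,\sqrt{\chi_j^\pi(T_j^\pi+1)}.\tag{11}$$

Let $p_j^\pi$ be the probability that play from $n+1$ arrives at state $j$ directly from a state outside the block of $j$. Play moves backward, so it enters each block at most once. Hence
$$\sum_jp_j^\pi\le B,\qquad\sum_jp_j^\pi T_j^\pi\le H,\qquad\sum_jp_j^\pi G_j^\pi\le G^\pi.\tag{12}$$
Every drawn card is either the first drawn from its block or is counted in the run that follows that first card. By (10), the quantity to be bounded is at most $B+W$, where, omitting the superscript $\pi_\Gamma$,
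$$W=E\sum_jp_j\sum_{c\in\Gamma}v_j(c).$$

Fix a block $\beta$, and let $\Gamma$ select the largest $Z_{\beta,c}$ in each row. Apply (11) to $\pi_\Gamma$, multiply by $p_j$, sum over $j\in\beta$, and take expectations, using (8) on the left. The weighted sum on the left is always at most $H\max_c|Z_{\beta,c}|$. By Cauchy-Schwarz, the exceptional event therefore contributes at most $C\tau\sqrt L/H$.

Each remaining term is an expectation over a uniform pattern, so we may add the inequalities for the different blocks. By (12) and Cauchy-Schwarz,
$$\lambda_*(W-\kappa H)\le\rho\lambda_qH+C\tau\sqrt L\Big(1+\sqrt{(3B+\rho H+\kappa H)(H+B)}\Big).$$
Divide by $\lambda_*$, and use (7) and $1\le B\le\kappa H$. □

To apply Lemma 4 we need small gaps. These come from the reward noise: adding a small common shift to a group of noisy rewards changes their law only to second order in the shift. The next lemma states this in a form that allows the groups to be chosen adaptively.

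**Lemma 5.** *Let $\xi_1,\dots,\xi_n$ be standard normal. Take at most $Bm^d$ groups, with an $N(0,\tau^2)$ variable $Y_g$ for each group $g$, all variables being independent. For $j=1,\dots,n$, assign card $j$ to at most one group by a rule depending only on $z_1,\dots,z_{j-1}$, with at most $k$ cards in any group. Set $z_j=\xi_j+Y_g$ if the card is assigned to $g$, and $z_j=\xi_j$ if it is unassigned. Then:*

*a) There is a standard normal vector $\xi^\circ$, which is a function of $z$, with $E\|z-\xi^\circ\|_\infty\le C\theta$.*

*b) Given $z$, the $Y_g$ are independent normal variables with variances at least $\tau^2/2$. Their conditional means $\bar Y_g$ satisfy $E\max_g|\bar Y_g|\le C\theta$.*

*Proof.* Let $n_{g,j}$ and $\Sigma_{g,j}$ be the number and the sum of those $z_i$, $i\le j$, assigned to $g$. Assignments depend only on earlier observations, so the likelihood of $Y$ factors over the groups. Given $z_1,\dots,z_j$, the $Y_g$ are thus independent and normal, with variances
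$$\nu_{g,j}=(\tau^{-2}+n_{g,j})^{-1}\in[\tau^2/2,\tau^2]$$
and means $\nu_{g,j}\Sigma_{g,j}$.

The sum $\Sigma_{g,j}$ has two parts. One is a sum of at most $k$ predictably selected $\xi_i$, which is sub-Gaussian with variance proxy $k$. The other is at most $k|Y_g|$ in absolute value, and $kY_g$ has variance $k^2\tau^2\le k$. Hence $E\max_{g,j}|\Sigma_{g,j}|\le C\sqrt{kL}$. Part b) follows from $\tau^2\sqrt{kL}\le\theta$.

For part a), put $\xi_j^\circ=z_j$ for an unassigned card. For a card assigned to $g$, put
$$\xi_j^\circ=\frac{z_j-\nu_{g,j-1}\Sigma_{g,j-1}}{\sqrt{1+\nu_{g,j-1}}}.$$
Each $\xi_j^\circ$ is standard normal given $z_1,\dots,z_{j-1}$, so $\xi^\circ$ is a standard normal vector. For an assigned card, $|z_j-\xi_j^\circ|\le\tau^2(|\Sigma_{g,j-1}|+|\xi_j^\circ|)$, which gives the bound. □

**The reward vector and the policies.** We now choose $z$. Independently of the design, take standard normal $\xi_j$ and one $N(0,\tau^2)$ variable $Y_c$ for each cell, all independent. Proceed in increasing order of $j$. Call card $j$ *marked* if it is one of the first $k$ returning cards of its cell, and set
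$$z_j=\xi_j+Y_{c(j)}\mathbf 1\{j\text{ is marked}\}.\tag{13}$$
Lemma 3 shows that this recursion is well defined and that Lemma 5 applies given the design, with one group for each cell. Let $\xi^\circ$ be the resulting standard normal vector.

Let $\pi_\Gamma$ be an optimal policy for the card values $\xi^\circ+r_\Gamma$, chosen measurably, for instance by taking subgradients of least norm in (3). By Lemma 1,
$$J^{\pi_\Gamma}(\xi^\circ)\ \ge\ F(\xi^\circ+r_\Gamma)-\theta\mu^{\pi_\Gamma}(\Gamma)\ \ge\ F(\xi^\circ)-H\theta.\tag{14}$$

Call a design *balanced* if each block has at most $k$ cards in each cell.

**Lemma 6.** *Fix a balanced design, and let $\Gamma$ be uniform and independent of $z$. Then*
$$E\,\mu^{\pi_\Gamma}(\text{cards in }\Gamma\text{ that are non-returning or marked})\le C\sqrt\kappa\,H.$$

*Proof.* Consider the non-returning cards first. Let $Z$ be independent of $z$. Since the design is balanced, Lemma 5 a) applies to $\xi^\circ+Z$, with one group for each block and cell. Together with Lemma 1, it gives $E\,F(\xi^\circ+Z)\le E\,F(\xi^\circ)+CH\theta$. By (9) and (14),
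$$E\,G^{\pi_\Gamma}\le E\big[F(\xi^\circ+Z)-J^{\pi_\Gamma}(\xi^\circ)\big]+2H\,E\|z-\xi^\circ\|_\infty\le CH\theta.$$
Apply Lemma 4 for each $z$. By (7), the resulting $\rho$ has mean at most $C\kappa$. Jensen's inequality then bounds the contribution of the non-returning cards by $C\sqrt\kappa H$.

For the marked cards, let $v_c^\Gamma=\mu^{\pi_\Gamma}(\text{marked cards in }c)$. By Lemma 5 b), we may generate $Y$, given $z$, as
$$Y=\bar Y-Y'+Y''.$$
Here the $Y_c'$ are $N(0,\tau^2/2)$, the $Y_c''$ are centered, and all are independent given $z$. Let $\Gamma$ select the largest $Y_c'$ in each row. This pattern is uniform and independent of $z$, so it may be used to compute the expectation in the lemma. By (4), (13) and (14),
$$F(\xi)\ge J^{\pi_\Gamma}(\xi)\ge F(\xi^\circ)-H\theta-H\|z-\xi^\circ\|_\infty-\sum_cY_cv_c^\Gamma.$$
Both $\xi$ and $\xi^\circ$ are standard normal, so taking expectations gives $-E\sum_cY_cv_c^\Gamma\le CH\theta$. The contribution of $\bar Y$ has absolute value at most $CH\theta$, and that of $Y''$ is zero. Applying (8) to $\sqrt2\,Y'$ yields
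$$\frac{\lambda_*}{\sqrt2}\Big(E\sum_{c\in\Gamma}v_c^\Gamma-\kappa H\Big)\le CH\theta.$$
By (7), the marked cards contribute at most $C\kappa H$. □

The cards not covered by Lemma 6 lie in cells with more than $k$ returning cards. Call these cells *crowded*. The last lemma uses the randomness of the design.

**Lemma 7.** *With probability at least $1-\kappa$, the design is balanced and every row has at most $M_A/2$ crowded cells.*

*Proof.* A binomial variable with mean at most $t/2$ exceeds $t$ with probability at most $e^{-t/6}$. The number of cards in a given block and cell is binomial with mean at most $k/2$. So the design is unbalanced with probability at most $Bm^de^{-k/6}$.

Condition on all states, the seed, $\xi$, $Y$ and $a_1,\dots,a_{j-1}$. This determines $z_1,\dots,z_{j-1}$, and hence the cells that are cheap from $j$. The action $a_j$ is still uniform, so card $j$ is returning with probability at most $q/M_A$.

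Averaging over the states, the number of returning cards in a given row is stochastically dominated by a binomial variable with parameters $n$ and $q/m^d$. Its mean is at most $Bkq/4\le kM_A/8$. A row with more than $M_A/2$ crowded cells has more than $kM_A/2$ returning cards, which has probability at most $e^{-k/6}$.

The total failure probability is at most $(Bm^d+M_S)e^{-k/6}$. Since $k\ge H/\epsilon$, this is at most $\kappa$ for small $\epsilon_0$. □

### 5.3 Proof of Theorem 1

*Proof.* Assume (6). Draw the design, construct $z$ by (13), and draw an independent uniform pattern $\Gamma$.

Using only the design and $z$, choose exactly half of the cells in each row, including all crowded cells whenever this is possible. Let $D$ be the set of rows whose cell in $\Gamma$ lies in the chosen half. Given the design and $z$, the set $D$ is a uniformly random set of rows. Thus each of $\Gamma$ and $D$ is independent of the pair formed by the design and $\xi^\circ$. Put $\delta=|D|/M_S$, so that $E\delta=1/2$, and define
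$$X=\mu^{\pi_\Gamma}(\text{cards in }\Gamma\text{ whose row is not in }D).$$
On the event of Lemma 7, every card counted by $X$ is non-returning or marked. Lemmas 6 and 7 give $EX\le C\sqrt\kappa H+\kappa H$. Fix $\kappa$ so small that
$$EX\le H/10.\tag{15}$$

We now bound $EX$ from below. With uniform transitions,
$$Q^*(x_0)=r(x_0)+\gamma H\int_S\max_ar(s,a)\,ds.$$
Recall that $H\ge100$. For the three mean rewards in (5), the value $Q^*(x_0)$ is respectively zero, at least $0.98H\theta$, and at most $100H\theta(\delta+0.02)$.

The vector $\xi^\circ$ is standard normal given the design. By Lemma 1, $F(\xi^\circ)$, $F(\xi^\circ+r_\Gamma)$ and $F(\xi^\circ+r_D)$ are therefore outputs of the rule on these three problems. By the independence noted above, each has error at most $H\theta/200$ with probability at least $0.9$. Let $\mathcal E$ be the event that all three do, so that $P(\mathcal E)\ge0.7$.

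On $\mathcal E$, the first inequality in (14) gives
$$\theta\mu^{\pi_\Gamma}(\Gamma)\ge F(\xi^\circ+r_\Gamma)-F(\xi^\circ)\ge0.97H\theta.$$
The function $r_D$ is nonnegative and equals $100\theta$ on the rows of $D$. So on $\mathcal E$, by (4) and (14),
$$
\begin{aligned}
100\,\theta\,\mu^{\pi_\Gamma}(D)&\le J^{\pi_\Gamma}(\xi^\circ+r_D)-J^{\pi_\Gamma}(\xi^\circ)\\
&\le F(\xi^\circ+r_D)-F(\xi^\circ)+H\theta\\
&\le100H\theta(\delta+0.04).
\end{aligned}
$$
Hence $X\ge(0.93-\delta)H$ on $\mathcal E$. Since $X\ge0$ always,
$$EX\ge(0.93\cdot0.7-0.5)H>0.15H,$$
which contradicts (15). Therefore (6) fails, and
$$n>\frac{Bkm^d}4\ge c_0\,H\cdot\frac{\sigma^2H^2\ell^2}{\epsilon^2L}\cdot\Big(\frac H\epsilon\Big)^d.\qquad\square$$

*Proof of Corollary 1.* We may assume $n\le(H/\epsilon)^{d+3}$, since otherwise the bound holds. Take $\sigma^{-2}=2(d+4)L$, which is admissible for small $\epsilon_0$. In each test problem, clip the noise $\sigma\xi_j$ to $[-1,1]$. By symmetry this preserves $r$ and $Q^*$, and the resulting MDP belongs to the class in the corollary.

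Clipping changes some observation with probability at most $2ne^{-(d+4)L}\le2\epsilon/H\le1/20$. The rule therefore succeeds on the unclipped problems with probability at least $9/10$, and Theorem 1 applies. □

### 5.4 Proof of Theorem 2

Constants may now also depend on $C_t,t_0,f_0$. We first show that the variation of the optimal values does not grow with $H$.

**Lemma 8.** *Under BI–BIII, both $\omega=\max V^*-\min V^*$ and the Lipschitz constant of $Q^*$ are at most $C$.*

*Proof.* The Bellman operator preserves continuity, so $V^*$ is continuous. Applying BII to $V^*$ minus the midpoint of its range shows that $Q^*$ and $V^*$ are $(1+C_t\omega/2)$-Lipschitz. Within distance $1/(1+C_t)$ of a maximizer, we therefore have $V^*\ge\min V^*+\omega/2-1$. This neighborhood has volume at least $(1+C_t)^{-d_S}$.

Start at a minimizer of $V^*$ and take $t_0$ random actions, reaching a state $u$. Since $|V^*|\le H$ and $(1-\gamma^{t_0})H\le t_0$, BIII gives, if $\omega\ge2$,
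$$\min V^*\ge-t_0+\gamma^{t_0}EV^*(u)\ge-2t_0+\min V^*+f_0(1+C_t)^{-d_S}(\omega/2-1).$$
This bounds $\omega$. □

Take $K(v)=(1-\|v\|_\infty)_+$ and $h\le1/2$. Fix an $h$-net of $S\times A$ with at most $(2/h)^d$ points, and let $[x]$ be a nearest net point to $x$. For an interval $I$ of iterations, use the Nadaraya-Watson weights
$$w_j^I(x)=\frac{K(([x]-x_j)/h)}{\sum_{i\in I}K(([x]-x_i)/h)},\qquad j\in I,$$
taken to be zero if the denominator vanishes.

**Lemma 9.** *Let $h\le\delta\le1$ and $\Lambda\ge1$. If $|I|\ge Ch^{-d}\delta^{-2}\Lambda$, then with probability at least $1-3(2/h)^de^{-\Lambda}$,*
$$\sup_x\Big|\sum_{j\in I}w_j^I(x)\big(r_j+\gamma V^*(u_j)\big)-Q^*(x)\Big|\le C\delta.$$

*Proof.* Fix a net point. Write $K_j\in[0,1]$ for its kernel values and $W=\sum_{j\in I}K_j$. Along iterations spaced $t_0+1$ apart, BIII shows that $K_j\ge1/2$ with probability at least $f_0(h/2)^d$, given the previous such iterations. A Chernoff bound gives $W\ge\Lambda/\delta^2$ except with probability $e^{-\Lambda}$.

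By BI and Lemma 8, the variables $\eta_j=r_j+\gamma V^*(u_j)-Q^*(x_j)$ are centered and sub-Gaussian with a constant variance proxy, given $x_j$ and the past. Thus $\exp(\pm\delta\sum K_j\eta_j-C\delta^2\sum K_j^2)$ are supermartingales. Except with probability $2e^{-\Lambda}$,
$$\Big|\sum_{j\in I}K_j\eta_j\Big|\le C\delta W+\Lambda/\delta.$$
Divide by $W$. If $x$ is rounded to this net point and $K_j>0$, then $|Q^*(x_j)-Q^*(x)|\le Ch$ by Lemma 8. A union bound over the net completes the proof. □

*Proof of Theorem 2.* Take $h=\epsilon/(C'H)$ and $\Lambda=C''L$, choosing first $C'$ and then $C''$ sufficiently large.

For part a), we use epochs, as in phased Q-learning (Kearns & Singh, 1999). There are $p=\lceil H\log(1/h)\rceil$ consecutive epochs $I_1,\dots,I_p$. Epoch $e$ has the length required by Lemma 9 for
$$\delta_e=\min\{1,\,h\gamma^{-(p-e)/2}\}.$$
Start from $Q_0=0$ and set
$$y_j=r_j+\gamma\max_aQ_{e-1}(u_j,a)\quad(j\in I_e),\qquad Q_e(x)=\sum_{j\in I_e}w_j^{I_e}(x)y_j.$$
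With output $Q_p$, this is a sequential rule. With probability at least $19/20$, the conclusion of Lemma 9 holds in every epoch. Then $\|Q_e-Q^*\|_\infty\le C\delta_e+\gamma\|Q_{e-1}-Q^*\|_\infty$, and so
$$\|Q_p-Q^*\|_\infty\le Ch\sum_{i\ge0}\gamma^{i/2}+\gamma^pH\le CHh\le\epsilon.$$
The number of transitions is at most
$$Ch^{-d}\Lambda\sum_e\delta_e^{-2}\le Ch^{-d}\Lambda\,(p+Hh^{-2})\le CHh^{-(d+2)}L.$$

For part b), use a single interval $I$, with the length required by Lemma 9 for $\delta=h$. Following Ormoneit and Sen (2002), let $\widehat Q$ be the fixed point of the $\gamma$-contraction
$$(\mathcal TQ)(x)=\sum_{j\in I}w_j^I(x)\Big(r_j+\gamma\sup_aQ(u_j,a)\Big).$$
With probability at least $19/20$, we have $\|\widehat Q-Q^*\|_\infty\le H\|\mathcal TQ^*-Q^*\|_\infty\le CHh\le\epsilon$. □

## 6. Examination of Assumptions

The test problems remove several familiar difficulties. Their transitions are known, the trajectory mixes in one step, and coverage is uniform. The rule is asked for only one Q-value. The batch estimate of Theorem 2 is also a convex and monotone function of the rewards, so these two properties alone do not cause the extra factor of $H$.

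Theorem 1 has the following limits.

- It assumes uniformly random actions, which corresponds to Carden's algorithm with exploration parameter one. It does not cover exploration that adapts to the rewards.
- It does not cover double Q-learning (van Hasselt, 2010), variance reduction (Wainwright, 2019), clipping from above, or bandwidths tuned on the observed rewards. These fall outside the definition of a sequential rule.
- The continuum of actions supplies many more than $H$ cells in each row, which is needed for the choice of $q$ and for Lemma 7. We do not settle the case of a fixed finite action set studied by Zhao and Lai (2023).
- The uniform smoothness constraint is the Lipschitz one. Each test problem has bounded second derivatives, as Carden requires, but the bound grows with $H/\epsilon$.
- The result concerns estimating values, as Carden's theorem does. It is not a lower bound for finding a good policy.

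## 7. Conclusion

This paper has found the limit of what can be gained by tuning sequential kernel Q-learning under uniform exploration. Under BI–BIII, with $\gamma$ near one and $\epsilon\le1-\gamma$, a fixed bandwidth combined with forgetting is optimal up to a constant among all rules of the form (2). Recomputing the targets, as a batch method does, saves a further factor of $1/(1-\gamma)$.

Two extensions seem natural. One is to decide whether the same gap holds with only two actions. The other is to decide whether a non-convex rule that still computes each target once, such as one that selects and evaluates actions with different estimates, can close it.
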